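# Stochastic Submodular Maximization with Several State-Dependent Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider items whose random states, revealed only on selection, determine both their costs and their contribution to a lattice-submodular utility. With one budget that may never be exceeded, constant-factor approximations are known. We determine the approximability of the problem with any fixed number $d\ge 2$ of such budgets. For $n$ items and budgets at most $C$, the best factor attainable in time $T$ is
$$\Theta\Big(1+\frac{\log\min\{n,\log C\}}{\log\log T}\Big),$$
provided that $T$ exceeds a fixed polynomial in the input length and $\log T\ge(\log\log C)^3$. The lower bound counts value queries and needs no complexity assumption. In particular, a constant factor is attainable in pseudo-polynomial time, while already for two budgets no polynomial-time algorithm attains $o(\log n/\log\log n)$.

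## 1. Introduction

This paper concerns adaptive selection when a cost is learned only after it is incurred. We use the model of Fukunaga et al. (2019) and Tang (2021). Selecting an item reveals its state, and the state determines its cost and its usefulness. An *inner* constraint requires the realized cost to stay within a budget under every realization. An *outer* constraint restricts the selected set regardless of states.

Tang combined one inner constraint with any outer constraint that has a monotone contention resolution scheme. He also showed that such schemes can be intersected on the integer lattice. It is natural to ask whether a second *inner* constraint can be added. The applications he proposed all have versions that need one.

**Coupons with two sponsors.** A manufacturer and a retailer fund a campaign from separate accounts. What each pays depends on how a coupon is redeemed.

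**Crowd work.** A worker's payment and the expert time needed to check her output both depend on what she submits.

**Recommendation.** A recommended item consumes uncertain amounts of the customer's time and money.

For deterministic items, any fixed number of budgets is as easy to approximate as one (Kulik et al. 2013). We show that this fails for state-dependent costs, and we find the exact order of the loss. For fixed $d\ge2$, Theorem 3 gives the trade-off stated in the abstract. It has three consequences.

- For every fixed $\gamma>0$, a constant factor is attainable in time $2^{(\log C)^\gamma}$ times a polynomial. This is well below pseudo-polynomial time.
- On inputs of length $n^{O(1)}$, a constant factor is attainable in polynomial time if and only if $\log C\le(\log n)^{O(1)}$.
- When budgets have $\Theta(n)$ bits, the best factor in quasi-polynomial time is $\Theta(\log n/\log\log n)$.

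Our algorithm allows any relation between costs and states. The lower bound holds with two states per item, even under the usual assumption that better states cost more.

*Related works.* For one budget and additive utility, constant factors were obtained by Gupta et al. (2011) and Ma (2018). For lattice-submodular utility, Fukunaga et al. (2019) obtained a $0.1106$ fraction of the optimum, and Yang et al. (2022) improved this to $0.1967$. These two papers and Tang (2021) use one inner constraint, pseudo-polynomial time, and costs that increase with the state. Tang notes that, for one budget, polynomial time costs only another constant factor. Multidimensional stochastic packing was studied for additive utility by Dean et al. (2005), and with $0/1$ sizes and no overflow by Bansal et al. (2012). We know of no earlier constant factor or superconstant lower bound for the present problem with fixed $d\ge2$.

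The closest algorithmic work is that of Rohwedder and Zenklusen (2026) on submodular Markov decision processes. We borrow two ideas from it: remembering states at hierarchically chosen times, and building linear upper bounds from conditioned samples of the current solution. On a hierarchy of depth $k$ and degree $b$, they lose a factor $O(kb)$. We remember more states and lose $k+O(d)$, moving $b$ into the running time. Chekuri and Pál (2005) make a similar exchange for deterministic walks. We can afford it because an approximate counter in the style of Morris (1978) reduces each budget to polylogarithmically many values.

Our lower bound applies the symmetry method (Mirrokni et al. 2008, Vondrák 2013) at every node of a tree, in the spirit of the recursive hardness construction of Halperin and Krauthgamer (2003).

## 2. Preliminaries and Problem Formulation

**Lattice-submodular functions.** Let $I=[n]$ be the items, $[B]$ the states, and $[0;B]=\{0,\dots,B\}$. Vectors are compared coordinatewise, $\vee$ is the coordinatewise maximum, and $\log$ has base two. The utility $f:[0;B]^I\to\mathbb R_+$ is given by a value oracle. It is monotone and satisfies
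$$f(u\vee s\mathbf 1_i)-f(u)\ \ge\ f(v\vee s\mathbf 1_i)-f(v)\qquad\text{whenever } u\le v. \tag{1}$$
We may assume $f(0)=0$.

**Items and states.** The states $\Phi(i)$ are independent, with known distributions $p_i$. In state $s$, item $i$ has cost vector $c_i(s)\in\mathbb Z_{\ge0}^d$. The budget vector is $\mathbf C\in\mathbb Z^d_{\ge 0}$, and $C\ge4$ is an upper bound on its entries. The vector $\Phi_S$ agrees with $\Phi$ on $S$ and is zero elsewhere. Let $\ell\ge\max\{n,\log C\}$ bound the input length.

**Adaptive policies.** A policy $\pi$ selects distinct items one at a time, using the states it has observed and its own randomness. If $S$ is the selected set, its value is $f_{avg}(\pi)=\mathbb E f(\Phi_S)$.

**Definition 1.** A policy is *feasible* if $\sum_{i\in S}c_i(\Phi(i))\le\mathbf C$ with probability one.

Cardinality and knapsack outer constraints are included, as coordinates whose costs do not depend on the state. Let $\mathrm{OPT}$ be the largest value of a feasible policy. An algorithm has *factor* $\alpha$ if it produces a feasible policy of expected value at least $\mathrm{OPT}/\alpha$.

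Define the *deadline* of $i$ by $D_i=\mathbf C-\bigvee_{s:\,p_i(s)>0}c_i(s)$. A policy is feasible exactly when it selects each item $i$ only while its spending is at most $D_i$. We delete every item whose deadline has a negative entry.

Let $g(S)=\mathbb E f(\Phi_S)$ for a fixed set $S$, and write $g(A\mid X)=g(A\cup X)-g(X)$. The function $g$ is monotone, and it is submodular by (1). Every single item is feasible, so
$$g(I)\le\Gamma:=\sum_{i}g(\{i\})\le n\,\mathrm{OPT}. \tag{2}$$

There is an unbiased estimator of $g(A\mid X)$ with values in $[0,\Gamma]$ that uses $O(nB)$ queries. Sample $\Phi$ and add the items of $A\setminus X$ to $X$ one at a time. For each added item, average its increment exactly over its own state, and sum these averages.

The first lemma follows the argument of Gupta et al. (2017) and Bradac et al. (2019).

**Lemma 1.** *If $\pi$ selects the random set $S$, then $\frac12\mathbb E g(S)\le f_{avg}(\pi)\le2\,\mathbb E g(S)$.*

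*Proof:* Let $\Phi'$ be an independent copy of $\Phi$, so that $\mathbb E g(S)=\mathbb E f(\Phi'_S)$. Let $i_r$ be the $r$-th selected item and $S_r=\{i_1,\dots,i_r\}$. By monotonicity and (1),
$$f(\Phi_S)\le f(\Phi'_S)+\sum_r\Big[f\big(\Phi'_{S_{r-1}}\vee\Phi(i_r)\mathbf 1_{i_r}\big)-f\big(\Phi'_{S_{r-1}}\big)\Big].$$
Condition on the policy's randomness and on both realizations restricted to $S_{r-1}$. This determines $i_r$, and both $\Phi(i_r)$ and $\Phi'(i_r)$ still have distribution $p_{i_r}$. Hence the sum has expectation $\mathbb E f(\Phi'_S)$, which proves the upper bound. Exchanging $\Phi$ and $\Phi'$ in the display proves the lower bound. $\Box$

Our algorithm first solves a relaxation in which spending is tracked approximately. It then rounds the solution to a feasible policy. Fix an integer $k\in[n]$ and put
$$\theta=\frac1{8d},\qquad \rho=k+8d+1,\qquad \eta=\frac1{20n(n+8d+1)}.$$

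## 3. Continuous Optimization Phase

### 3.1. A Coarse Clock

Let $M=\lceil70\ln(2d(\log C+5)/\eta)\rceil$ and define the grid
$$\mathcal G=\{0,\dots,M-1\}\cup\{a2^e:\ a,e\in\mathbb Z,\ M\le a<2M,\ e\ge0\}.$$
A positive integer $v\notin\mathcal G$ lies between consecutive grid points $v^-<v<v^+$ with $v^+-v^-\le v/M$. Let $\mathrm{rnd}(v)$ be a random one of these two points, with mean $v$. Grid points are left unchanged, and the coordinates of a vector are rounded independently.

A *virtual run* is a sequence of *draws*, with a *clock* that starts at $z_0=0$. Draw $r$ names an item $i_r$ that is *admissible*, meaning $z_{r-1}\le2D_{i_r}$. The item may have been drawn before. The draw receives a fresh state $s_r\sim p_{i_r}$, and
$$z_r=\mathrm{rnd}\big(z_{r-1}+c_{i_r}(s_r)\big).$$
Each coordinate of the clock is nondecreasing and stays in $\mathcal G\cap[0,6C]$. This set has size
$$K=O\big(\log C\cdot\log(nd\log C)\big).$$
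Let $x_r$ be the total cost of the first $r$ draws. The run is *accurate* if $|z_r-x_r|\le x_r/2$ in every coordinate, for all $r$.

**Lemma 2.** *Suppose the number of draws is bounded, and each pair $(i_r,s_r)$ is generated by any rule that does not see the $r$-th or later roundings. Then the run is accurate with probability at least $1-\eta$.*

*Proof:* Fix a coordinate and a power of two $A$. Write $c_r$ for the cost of draw $r$ in this coordinate. Call the draw active if $x_r\le A$ and the run is accurate through draw $r-1$. Let $\xi_r=z_r-z_{r-1}-c_r$ for active draws, and $\xi_r=0$ otherwise. These are martingale differences.

For an active draw, $v=z_{r-1}+c_r\le2A$, so $|\xi_r|\le2A/M$. If $v\notin\mathcal G$, then $v-v^-\le c_r$, because $z_{r-1}\in\mathcal G$. The conditional variance $(v^+-v)(v-v^-)$ is therefore at most $2Ac_r/M$. These variances sum to at most $2A^2/M$.

Freedman's (1975) inequality says that martingale differences bounded by $a$, with total conditional variance at most $\nu$, satisfy $\Pr[|\sum\xi_r|\ge\lambda]\le2\exp(-\lambda^2/(2\nu+2a\lambda/3))$. Thus $\Pr[|\sum\xi_r|\ge A/4]\le2e^{-M/70}$.

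Suppose accuracy first fails at draw $r$, in this coordinate. Then $1\le x_r\le2z_{r-1}+C\le5C$. For the power $A$ with $A/2<x_r\le A$, we have $|\sum_{r'}\xi_{r'}|=|z_r-x_r|>A/4$. A union bound over $d$ coordinates and at most $\log C+5$ powers finishes the proof. $\Box$

### 3.2. The Relaxation

Set
$$b=\max\big\{2,\lceil\min\{n,dK\}^{1/k}\rceil\big\},\qquad H=b^k.$$
A *strategy* produces a virtual run in phases $0,\dots,H-1$. In each step it either draws an admissible item or passes. A phase ends when the strategy passes, when the clock changes, or after its $n$-th step. A step that does not end its phase is *quiet*. Let $\sigma_t$ be the clock at the start of phase $t$, and let $\sigma_H$ be the final clock.

**Lemma 3.** *Some strategy draws a set $O$ of items with $\mathbb E g(O)\ge(1-\eta)\mathrm{OPT}/2$.*

*Proof:* Imitate an optimal policy, and pass forever once it stops or requests an inadmissible item. There are at most $n$ draws and at most $d(K-1)$ clock changes, so $H$ phases suffice.

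Condition on the entire run of the optimal policy. By Lemma 2, the imitation is accurate with probability at least $1-\eta$. In that event, $z_{r-1}\le\frac32x_{r-1}\le2D_{i_r}$ for every requested item, so the imitation is complete. Now apply Lemma 1. $\Box$

We next specify what our strategies remember. A *block of level* $j\in\{0,\dots,k-1\}$ is an interval of phases $[eb^j,(e+1)b^j)\subseteq[0,H)$ with $e$ an integer. Any two blocks are nested or disjoint.

For $t<H$, let $\mathcal D(t)$ be the set of maximal blocks contained in $[0,t)$. They partition $[0,t)$, and at most $b-1$ of them lie on each level. Let $P(t)$ consist of $0$ and their right endpoints. Then $t\in P(t)$ and $|P(t)|\le kb$. We need two further facts.

- **(F1)** $P(t+1)\subseteq P(t)\cup\{t+1\}$.
- **(F2)** If $J=[u,u')$ is a block, and either $J\in\mathcal D(t)$ or $t\in J$, then $P(t)\cap[0,u]=P(u)$.

For (F1), every member of $\mathcal D(t+1)$ that does not contain $t$ belongs to $\mathcal D(t)$. For (F2), a block that properly contains a member of $\mathcal D(u)$ contains phase $u$, and hence properly contains $J$. In either case of (F2), such a block cannot lie inside $[0,t)$. So $\mathcal D(u)\subseteq\mathcal D(t)$.

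The *memory* in phase $t$ is $m_t=(\sigma_u)_{u\in P(t)}$. The *position* at step $\tau$ of that phase is $q=(t,\tau,m_t)$. By (F1), the distribution of the next position depends only on the current position and action. There are at most
$$N=Hn(n+1)K^{dkb}$$
pairs $(q,a)$ of a position and an available action.

Every strategy has an *occupancy vector* $y$, where $y(q,a)$ is the probability that it visits $q$ and takes action $a$. This vector satisfies the constraints of the program below, in which $q_0$ is the initial position.

> **P1:** Maximize $V(y)$ subject to $y\ge0$ and
> $$\sum_a y(q,a)=\mathbb 1[q=q_0]+\sum_{q',a'}y(q',a')\Pr[q\mid q',a']\qquad\text{for all } q.$$

To define $V$, let $\pi_y$ be the strategy that takes action $a$ at $q$ with probability proportional to $y(q,a)$. It passes if all these numbers are zero. By induction on $(t,\tau)$, its occupancy vector is $y$. Now *mark* each draw independently with probability $\theta$, and let $R$ be the set of items that have a marked draw. We define $V(y)=\mathbb E g(R)$.

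### 3.3. Solving the Relaxation

Fix a feasible $y$. We construct a linear function that bounds the value of every strategy from above and is at most $\rho V(y)$ at $y$. It uses two kinds of random sets, which we call *bridges*.

- For a block $J=[u,u')$, start $\pi_y$ at $(u,1,m)$ and condition on $\sigma_{u'}=\sigma$. Then $Z(J,m,\sigma)$ is the set of items with a marked draw during $J$.
- For a position $q$, let $\pi_y$ take one step at $q$, conditioned on being quiet. Then $Z(q)$ contains the drawn item if the draw is marked, and is empty otherwise.

A bridge whose conditioning event has probability zero is defined to be empty.

For $q=(t,\tau,m)$, the *context* $X(q)$ is the union of independent samples of
$$Z\big(J,\,m|_{P(u)},\,\sigma_{u'}\big)\ \text{ for } J=[u,u')\in\mathcal D(t),\qquad Z\big((t,\tau',m)\big)\ \text{ for }\tau'<\tau.$$
By (F2), all these arguments can be read from $m$.

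**Lemma 4.** *The following hold under $\pi_y$.*

*(a) Given a visit to $q$, the set of items marked before $q$ is distributed as $X(q)$.*

*(b) Given a visit to $q=(u,1,m)$ and $\sigma_{u'}=\sigma$, the sets marked before and during the block $J=[u,u')$ are distributed as independent copies of $X(q)$ and $Z(J,m,\sigma)$. The same holds for a quiet step at any position $q$, with $X(q)$ and $Z(q)$.*

*Proof:* A history that reaches $q=(t,\tau,m)$ consists of one piece for each $J\in\mathcal D(t)$, followed by $\tau-1$ single steps. By (F2), $q$ determines the starting position of every piece and step. The probability of the history, including its marks, is the product of the probabilities of these parts given their starting positions.

A choice of parts forms a history reaching $q$ exactly when each piece ends at the clock value prescribed by $m$ and each single step is quiet. These are separate conditions on separate parts. Hence the parts are conditionally independent, and their marked sets are distributed as the corresponding bridges. This proves (a). Part (b) follows from (a) and the Markov property. $\Box$

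Given a run of *any* strategy, define its *charge* as the sum of the following numbers:

1. $\mathbb E\,g(\{i\}\mid X(q))$, for each draw of an item $i$ at a position $q$;
2. $\mathbb E\,g(Z(q)\mid X(q))$, for each quiet step at a position $q$;
3. $\mathbb E\,g\big(Z(J,m_u,\sigma_{u'})\mid X((u,1,m_u))\big)$, for each block $J=[u,u')$.

The expectations are over independent bridges and contexts, all defined from $y$.

Assign the term for $J$ to the step that ends phase $u'-1$. By (F2), the memory at that step contains $m_u$. Every term is therefore determined by the position, action and outcome of one step. Averaging over the outcome gives weights $w_y(q,a)\in[0,(k+2)\Gamma]$. A strategy with occupancy vector $y'$ has expected charge $\langle w_y,y'\rangle$.

**Lemma 5.** *(a) If a strategy has occupancy vector $y'$ and draws the set $O$, then $\langle w_y,y'\rangle\ge\mathbb E g(O)$. (b) We have $\langle w_y,y\rangle\le\rho V(y)$.*

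*Proof:* (a) Fix a run. Independently sample one bridge for each block and each quiet step, with arguments taken from this run. Let $W$ be their union.

For a visited position $q=(t,\tau,m)$, let $\tilde X(q)$ be the union of the bridges sampled for $\mathcal D(t)$ and for the earlier steps of phase $t$. Then $\tilde X(q)\subseteq W$, and $\tilde X(q)$ is distributed as $X(q)$. By monotonicity and submodularity,
$$g(O)\le g(W)+\sum_{\text{draws of } i\text{ at }q}g\big(\{i\}\mid\tilde X(q)\big).$$

List the bridges in order of their first step, breaking ties arbitrarily. A bridge $Z$ that starts at position $q_Z$ comes after all the bridges forming $\tilde X(q_Z)$, and it is independent of them. Submodularity gives
$$g(W)\le\sum_Z g\big(Z\mid\tilde X(q_Z)\big).$$
Taking expectations over the bridges shows that $g(O)$ is at most the charge of the run.

(b) Run $\pi_y$ and follow the growth of $g(R)$. Given the position, the action and its mark are independent of the past. By Lemma 4(a), the expected sum of the terms of type 1 is therefore $V(y)/\theta$.

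By Lemma 4(b), the terms of type 2 have the same expected sum as the increments of $g(R)$ during quiet steps. This is at most $V(y)$.

Likewise, the term for a block has the same expectation as the increment during that block. The blocks of one level partition the run, so each of the $k$ levels contributes exactly $V(y)$. The total is at most $(1/\theta+1+k)V(y)=\rho V(y)$. $\Box$

**Lemma 6.** *In time polynomial in $\ell$ and $N$, one can compute a random feasible solution $y$ of **P1** with*
$$\mathbb E V(y)\ge\frac1\rho\Big(\frac{1-\eta}2-\eta n\Big)\mathrm{OPT}.$$

*Proof:* Put $\Lambda=(k+2)\Gamma$, which we may assume is positive. Given $y$, we can sample a vector $\hat w$ with entries in $\{0,\Lambda\}$ and mean $w_y$. Indeed, a bridge comes from a path in an explicit acyclic Markov chain conditioned on its endpoint, so backward dynamic programming samples it. We then apply the estimator of Section 2 and round each entry at random.

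We use the standard regret bound for gradient ascent with lazy projections (see Shalev-Shwartz 2012). Let $Y\subseteq[0,1]^N$ be convex and compact, and let $\hat w_1,\dots,\hat w_L\in[0,\Lambda]^N$ be arbitrary. Let $y_r$ be the Euclidean projection of $\frac1{\Lambda\sqrt L}\sum_{r'<r}\hat w_{r'}$ onto $Y$. Then
$$\sum_{r=1}^L\langle\hat w_r,y^*-y_r\rangle\le2N\Lambda\sqrt L\qquad\text{for every } y^*\in Y.$$

Take $Y$ to be the feasible region of **P1**, so that each projection is a convex quadratic program. Take $L=\lceil2N(k+2)/\eta\rceil^2$, and let $\hat w_r$ be a fresh estimate of $w_{y_r}$. Let $y^*$ be the occupancy vector of the strategy in Lemma 3. By Lemma 5,
$$\frac\rho L\sum_r\mathbb E V(y_r)\ \ge\ \frac1L\sum_r\mathbb E\langle w_{y_r},y_r\rangle\ \ge\ \frac1L\sum_r\mathbb E\langle w_{y_r},y^*\rangle-\eta\Gamma\ \ge\ \frac{1-\eta}2\mathrm{OPT}-\eta\Gamma.$$
Return $y_r$ for a uniformly random $r$, and apply (2). $\Box$

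## 4. Rounding Phase

### 4.1. Algorithm Design

A virtual run may repeat items and miss their true deadlines. Our policy selects an item only when its draw is marked and selecting it is safe. All other draws are simulated, like the phantom items of Yang et al. (2022).

> **Algorithm 1. The policy $\pi^{mb}$**
>
> 1. Compute $y$ as in Lemma 6, and set $S=\emptyset$.
> 2. Run $\pi_y$. Whenever it draws an item $i$:
>    - Mark the draw with probability $\theta$.
>    - If the draw is marked, $i\notin S$, and the real spending is at most $D_i$, then select $i$, add it to $S$, and set $s=\Phi(i)$.
>    - Otherwise, sample $s\sim p_i$ without selecting anything.
>    - Advance the virtual run using the state $s$.

The policy is feasible because it checks the deadline before every selection.

### 4.2. Performance Analysis

**Lemma 7.** *For every feasible $y$, the selected set satisfies $\mathbb E g(S)\ge(V(y)-\eta\Gamma)/2$.*

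*Proof:* Given the past and the current mark, the state of a draw of $i$ has distribution $p_i$, whether it is real or simulated. So the virtual run has the distribution prescribed by $\pi_y$ and is independent of the marks.

Condition on an accurate virtual run. For each draw $r$, we have $x_{r-1}\le2z_{r-1}\le4D_{i_r}$. Let $E_r$ be the event that the marked draws before $r$ have total cost at most $D_{i_r}$. Costs are integers. In a coordinate with deadline $D$, Markov's inequality therefore bounds the probability of exceeding $D$ by $4\theta D/(D+1)\le4\theta$. Hence $\Pr[E_r]\ge1-4\theta d=1/2$.

The real spending never exceeds the cost of the marked draws. Thus, if draw $r$ is marked and $E_r$ holds, then $i_r$ belongs to the final set $S$. Let $R_{r-1}$ be the set of items marked before draw $r$. By submodularity,
$$g(S)\ge\sum_r\mathbb 1[r\text{ is marked}]\ \mathbb 1[E_r]\ g(\{i_r\}\mid R_{r-1}).$$

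The last two factors are nonincreasing functions of the earlier marks. By the inequality of Harris (1960), two such functions of independent bits are nonnegatively correlated. The conditional expectation of $g(S)$ is therefore at least half that of $g(R)$. Finally, by Lemma 2 and (2), inaccurate runs contribute at most $\eta\Gamma$ to $V(y)$. $\Box$

**Theorem 1.** *For every $d\ge1$ and $k\in[n]$, Algorithm 1 has factor $10(k+8d+1)$ and runs in time $\ell^{O(1)}K^{O(dkb)}$, where $K=O(\log C\cdot\log(nd\log C))$ and $b\le1+\min\{n,dK\}^{1/k}$.*

*Proof:* Lemmas 1, 6 and 7, together with (2), give
$$f_{avg}(\pi^{mb})\ge\frac{\mathrm{OPT}}{4\rho}\Big(\frac12-\frac\eta2-\eta n-\eta n\rho\Big).$$
Both $\eta/2+\eta n$ and $\eta n\rho$ are at most $1/20$, so the right side is at least $\mathrm{OPT}/(10\rho)$. The running time follows from Lemma 6 and the definition of $N$. $\Box$

For fixed $d$, the choice $k=3$ gives factor $80d+40$ in time $\ell^{O(1)}(nC)^{o(1)}$.

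## 5. A Matching Lower Bound

### 5.1. Two Budgets Encode Two Orders

Let $r_1,r_2:I\to[n]$ be bijections. A *chain* is a set of items that $r_1$ and $r_2$ put in the same order. Take two budgets, both equal to $C\ge2^{n+1}$, and give each item $i$ two states.

| State | Probability | Cost in budget $j\in\{1,2\}$ |
|---|---|---|
| 1 | $1-\frac1{2n}$ | $2^{r_j(i)}$ |
| 2 | $\frac1{2n}$ | $C-2^{r_j(i)}+1$ |

State 2 costs more than state 1 in both budgets.

**Lemma 8.** *Every feasible policy selects a chain. For every chain, some feasible policy selects all of it with probability at least $1/2$.*

*Proof:* The deadline of $i$ in budget $j$ is $2^{r_j(i)}-1$. So $i$ can follow $i'$ only if $r_j(i')<r_j(i)$ for both $j$.

Conversely, select a chain in increasing order, and stop if state 2 appears. Before item $i$, the spending in budget $j$ is at most $\sum_{1\le r<r_j(i)}2^r<2^{r_j(i)}$, so this policy is feasible. State 2 appears with probability at most $1/2$. $\Box$

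This lemma explains why intersecting contention resolution schemes cannot handle two budgets. Take $m$ groups of $m$ items, with orders that agree within groups and disagree across groups. Let the utility count the groups met, so $\mathrm{OPT}=1$. Attempting a uniformly random group selects each item with probability at least $1/(2m)$. An independent sample with these marginals meets $\Omega(m)$ groups in expectation. Hence the multilinear relaxation has gap $\Omega(\sqrt{\log C})$, even over the exact marginals of feasible policies. Rohwedder and Zenklusen (2026) give the corresponding example for paths.

### 5.2. The Hard Utility

Fix integers $h,\beta\ge1$. The items are the $n_0=(2\beta)^h$ words $(j_1,a_1,\dots,j_h,a_h)$ with $j_e\in[\beta]$ and $a_e\in\{0,1\}$. A *node* is a prefix consisting of whole pairs. The empty prefix is the root, and the items are the leaves.

Both orders are lexicographic and order $[\beta]$ naturally. The first puts bit $0$ before bit $1$, and the second does the opposite. This is the classical representation of a series-parallel order by two linear orders. A set is a chain exactly when, for every internal node $u$ and every $j$, it meets at most one of the subtrees at $uj0$ and $uj1$. We use the costs of Section 5.1, with $n_0$ in place of $n$.

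Let $\delta=1/h$ and $\psi(z)=z-z^2/4$. For $x,x'\in[0,1]$, define
$$\Psi(x,x')=\psi(x+x')+\tfrac14\big(\max\{0,\,x-x'-\delta\}\big)^2.$$
Choose an independent uniform hidden bit $\epsilon(u,j)$ for every internal node $u$ and every $j\in[\beta]$. For a leaf $u$, put $F_u(S)=\mathbb 1[u\in S]$. For an internal node $u$, put
$$F_u(S)=\Psi\Big(\frac1\beta\sum_jF_{u\,j\,\epsilon(u,j)}(S),\ \frac1\beta\sum_jF_{u\,j\,(1-\epsilon(u,j))}(S)\Big).$$
Let $F$ be the function at the root, and let $f(v)=F(\{i:v(i)>0\})$.

**Lemma 9.** *The function $f$ takes values in $[0,1]$, is monotone, and satisfies (1). Moreover, $\mathrm{OPT}\ge1/4$.*

*Proof:* We have $\Psi(0,0)=0$ and $0\le\Psi(x,x')\le x+x'-xx'\le1$. The two partial derivatives of $\Psi$ are
$$\max\Big\{1-\frac{x+x'}2,\ 1-x'-\frac\delta2\Big\}\qquad\text{and}\qquad\min\Big\{1-\frac{x+x'}2,\ 1-x+\frac\delta2\Big\}.$$
Both are nonnegative, and both are nonincreasing in each argument.

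We show by induction that each $F_u$ is monotone and submodular. Monotonicity is immediate. For $S\subseteq S'$, let $v\le v'$ be the corresponding argument pairs of $\Psi$. Adding an item increases them by vectors $\Delta\ge\Delta'\ge0$, respectively. Then
$$\Psi(v'+\Delta')-\Psi(v')\le\Psi(v+\Delta')-\Psi(v)\le\Psi(v+\Delta)-\Psi(v).$$
So $F$ is monotone and submodular, which gives (1).

The words that follow the hidden bits at every level form a chain $S^*$. Since $\Psi(x,0)\ge(1-\delta/2)x$, we have $F(S^*)\ge(1-\delta/2)^h\ge1/2$. Lemma 8 now gives $\mathrm{OPT}\ge1/4$. $\Box$

**Lemma 10.** *Suppose an algorithm makes at most $T$ value queries, including those made while executing its policy. Its expected utility, averaged over the hidden bits, is at most*
$$\frac4{h+4}+(T+1)\,n_0\,e^{-\beta/(2h^2)}.$$

*Proof:* Define $\bar F_u=F_u$ at leaves, and $\bar F_u(S)=\psi\big(\frac1\beta\sum_{j,a}\bar F_{uja}(S)\big)$ at internal nodes. These functions are monotone and submodular, take values in $[0,1]$, and do not depend on the hidden bits. Let $\bar F$ be the function at the root.

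If $S$ is a chain, at most one of $\bar F_{uj0}(S)$ and $\bar F_{uj1}(S)$ is nonzero for each $j$. So a node of height $e$ has value at most $\alpha_e$, where $\alpha_0=1$ and $\alpha_{e+1}=\psi(\alpha_e)$. Since $1/\alpha_{e+1}\ge1/\alpha_e+1/4$, every chain satisfies $\bar F(S)\le4/(h+4)$.

Now fix any set $S$. At an internal node $u$, consider
$$\frac1\beta\sum_j\Big(\bar F_{u\,j\,\epsilon(u,j)}(S)-\bar F_{u\,j\,(1-\epsilon(u,j))}(S)\Big).$$
This is an average of $\beta$ independent mean-zero variables in $[-1,1]$. By Hoeffding's inequality, it exceeds $\delta$ with probability at most $e^{-\beta\delta^2/2}$. If it exceeds $\delta$ at no node, induction from the leaves gives $F(S)=\bar F(S)$. There are fewer than $n_0$ internal nodes, so
$$\Pr[F(S)\ne\bar F(S)]\le n_0e^{-\beta/(2h^2)}.$$

Fix the algorithm's randomness and the item states, and run it with the oracle derived from $\bar F$. The supports of its queries and its selected chain are at most $T+1$ sets, none of which depends on the hidden bits. If $F$ and $\bar F$ agree on all these sets, the run with the true oracle is identical and earns at most $4/(h+4)$. Otherwise it earns at most $1$. A union bound finishes the proof. $\Box$

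**Theorem 2.** *Let $T\ge\max\{n,64\}$. Consider instances with $n$ items, two states, and two budgets equal to $C$, in which costs increase with the state. Every randomized algorithm making at most $T$ value queries has factor*
$$\Omega\Big(1+\frac{\log\min\{n,\log C\}}{\log\log T}\Big).$$

*Proof:* Let
$$\beta=\lceil(\log T)^4\rceil,\qquad h=\Big\lfloor\frac{\log\min\{n,\log C-1\}}{\log(2\beta)}\Big\rfloor.$$
Every factor is at least $1$, so we may assume $h\ge1$. Then $n_0\le n$ and $2^{n_0+1}\le C$. Pad the instance to $n$ items with free items that the utility ignores.

Since $h\le\log T$, the second term in Lemma 10 is at most $(T+1)Te^{-(\log T)^2/2}\le1/h$. For some choice of hidden bits, the algorithm therefore earns at most $5/h$ in expectation. By Lemma 9, its factor is at least $h/20$. $\Box$

### 5.3. Putting the Bounds Together: The Choice of $k$

Theorems 1 and 2 yield our main result.

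**Theorem 3.** *Fix $d\ge2$. There is a constant $a$ such that, whenever $T\ge\ell^a$ and $\log T\ge(\log\log C)^3$, the best factor attainable in time $T$ for $n$ items and $d$ state-dependent budgets of size at most $C$ is*
$$\Theta\Big(1+\frac{\log\min\{n,\log C\}}{\log\log T}\Big).$$

*Proof:* The lower bound is Theorem 2, with the extra budgets unused.

For the upper bound, put $\lambda=\log T$ and $\mu=\min\{n,dK\}$. Apply Theorem 1 with $k=\max\{1,\lceil4\log\mu/\log\lambda\rceil\}$. This is at most $n$ when $a$ is large. Since $T\ge\max\{n,\log C\}$, we have $\mu=O(\lambda\min\{n,\log C\})$. Thus $k$, and with it the factor, has the claimed order.

The assumption on $\log T$ gives $\log K=O(\lambda^{1/3})$, and hence $k=O(\lambda^{1/3})$. Also $b\le1+\lambda^{1/4}$. Therefore $dkb\log K=O(\lambda^{11/12})$. The running time is $\ell^{O(1)}2^{O(\lambda^{11/12})}$, which is at most $T$ when $a$ is large. $\Box$

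Two questions remain open. First, our upper bound needs $\log T\ge(\log\log C)^3$. For exponentially large budgets it thus matches Theorem 2 in quasi-polynomial time, and we have not determined the best polynomial-time factor there. Second, the outer constraints covered here are cardinality and knapsack constraints. We do not know whether two inner constraints and a general matroid admit a constant factor in pseudo-polynomial time.
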